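# Sorted Effects at Critical Values and on Flat Regions: Limit Laws and Uniformly Valid Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chernozhukov, Fernández-Val and Luo proved a functional central limit theorem (FCLT) for sorted partial effects at regular values of the effect function. They suggested that critical values might not need to be excluded, and left open the problem of inference near flat effects. We address both points. First, for piecewise analytic models we derive the limit law of the empirical sorted effect at *every* quantile index, including critical values and flat regions. The law is explicit and in general not Gaussian, and it need not exist for $C^\infty$ models. Second, we give a necessary and sufficient condition for the FCLT, without assuming a density or a smooth effect function. Nondegenerate critical points are harmless with three or more covariates, but can destroy the FCLT with one or two. Neither result needs a Donsker condition. Third, we construct a confidence band that is valid uniformly over flat and nearly flat models, and is asymptotically no wider than the usual band when the FCLT holds.

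*Keywords:* Sorting, Partial Effect, Critical Value, Resolution of Singularities, Bootstrap, Uniform Inference.

## 1. Introduction

Partial effects often have turning points and flat parts. Suppose that the effect $\Delta(x)$ of a treatment is quadratic in experience, with coefficients that vary by education group. The vertex of each parabola is a critical point of $\Delta$. If experience does not matter in some group, $\Delta$ is flat on that group. Both features can occur in the middle of the sorted partial effect (SPE) curve
$$Q(u)=\Delta^*_\mu(u)=u\text{-quantile of }\Delta(X),\qquad X\sim\mu .$$

Chernozhukov, Fernández-Val and Luo (2018, henceforth CFL) introduced this curve. Their Theorem 4.1 is an FCLT for its plug-in estimator. It requires a $C^1$ effect function, a continuous covariate density and a Donsker condition, and it covers only regular values of $\Delta$. Their Remark 4.3 suggests, from simulations, that the last restriction may be unnecessary for inference. Their Remark 4.2 asks for a method that stays valid when $\Delta$ is nearly flat, and whether subsampling is one.

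This paper contains three results.

1. **A limit law at every quantile** (Theorem 3.1). In piecewise analytic models the limit solves an explicit monotone equation. The Gaussian average over a level set found by CFL is one special case. Others are maxima, quantiles and $L^p$-centers of a Gaussian field.
2. **The exact range of the FCLT** (Theorem 3.2). For atomless $\mu$, the FCLT holds if and only if $Q$ is $C^1$ and every level is *balanced* or *pinned*. This contains CFL's FCLT for the SPE and extends it across many critical values. It fails at the critical values of CFL's own simulation design, where our law predicts the bias they report.
3. **A uniformly valid band** (Theorem 3.3). Its coverage requires no regularity of $\Delta$ or $\mu$, and it loses nothing to first order in regular models. Subsampling is not uniformly valid.

**Related technical literature.** Chernozhukov, Fernández-Val and Galichon (2010) differentiate the univariate sorting operator. The closest extension of CFL is Feng, Hong and Nekipelov (2024). They allow Lipschitz and vector-valued functions, but their Hadamard derivatives of the sorting operator still require regular points. Tasche (2001) identifies quantile derivatives with conditional expectations under density assumptions. Mossino and Temam (1981) obtain a directional derivative of the rearrangement in a weak sense, which sorts the perturbation within flat regions. Jankowski and Wellner (2009) and Dette, Kroll and Volgushev (2026) study rearranged estimators of flat targets. Knight (1998) treats sample quantiles at irregular points when $\Delta$ is known.

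We borrow several tools. Volume asymptotics through resolution of singularities are classical (Arnold, Gusein-Zade and Varchenko, 1988; Watanabe, 2009). Our balance condition includes the symmetry condition of Gardiner and Sullivan (1992). Bootstrap failure under nonlinear derivatives goes back to Dümbgen (1993) and Fang and Santos (2019). Our band builds on the projection of selected draws in Woutersen and Ham (2013), on numerical derivatives as in Hong and Li (2018), and on the idea that one of many simulated errors nearly equals the true error (Xie and Wang, 2024; Guo, 2024).

**Organization of the paper.** Section 2 gives the setting and the band. Section 3 states the theorems. Appendix A states the underlying results on the sorting operator. Appendices B and C contain the proofs.

## 2. Sorted Effects at Singular Levels

### 2.1. Effects of Interest

Let $\mathcal X\subset\mathbb R^d$ be compact, $\mu$ a Borel probability measure on $\mathcal X$, and $\Delta$ a bounded Borel function. For a function $f$ and a probability measure $\nu$, put
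$$f^*_\nu(u)=\inf\{y:\nu\{f\le y\}\ge u\}.$$
This equals $-\infty$ for $u\le0$ and $+\infty$ for $u>1$. We use two elementary facts throughout, with $\|\cdot\|$ the supremum norm:
$$f^*_\nu(u)\le y\iff \nu\{f\le y\}\ge u,\qquad |f^*_\nu(u)-\tilde f^*_\nu(u)|\le\|f-\tilde f\|\quad(0<u\le1).\tag{2.1}$$
Write $Q=\Delta^*_\mu$ and $F(y)=\mu\{\Delta\le y\}$.

**Example 1** (Parametric effects). In logit, probit and interactive linear models with polynomial, spline and dummy regressors, $\Delta$ is analytic on each of finitely many cells. It may have critical points, jumps and flat cells. ∎

**Example 2** (Cubic design). Design 2 in CFL's supplement has $\Delta(x)=x^3-3x$ and $X$ uniform on $[-3,3]$. The level $Q(5/6)=2$ contains the local maximum $x=-1$ and the regular point $x=2$. ∎

### 2.2. Empirical SPE

Let $X_1,\dots,X_n$ be i.i.d. from $\mu$, with empirical distribution $\hat\mu$. Let $\hat\Delta$ estimate $\Delta$, possibly from the same sample. Put $t_n=n^{-1/2}$ and
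$$G_n=\sqrt n(\hat\Delta-\Delta),\qquad H_n=\sqrt n(\hat\mu-\mu),\qquad Z_n(u)=\sqrt n\big(\hat\Delta^*_{\hat\mu}(u)-Q(u)\big).$$
Breaking ties with independent uniform variables, write $\Delta(X_i)=Q(R_i)$ with $R_i$ i.i.d. uniform on $(0,1)$. Let
$$B_n(u)=\sqrt n\Big(n^{-1}\textstyle\sum_i1\{R_i\le u\}-u\Big).$$
If $F$ is continuous at $Q(u)$, then $B_n(u)=H_n\{\Delta\le Q(u)\}$ almost surely. Suprema are assumed measurable, and $\rightsquigarrow$ denotes weak convergence.

### 2.3. Inference on SPE

Up to one order statistic, $Q(u)$ equals $(\hat\Delta-t_nG_n)^*_{\hat\mu}(u+t_nB_n(u))$. This is a known function of the unknown error $(G_n,B_n)$. We evaluate it at simulated errors, and use a small pilot sample to decide which ones to discard.

Fix $\alpha\in(0,1)$, a compact $\mathcal U\subset(0,1)$, a number of draws $N$, and a pilot size $n_0\to\infty$ with $n_0/n\to0$. Compute $\hat\Delta_0$, $\hat\mu_0$ and any positive weight function $\hat\sigma$ from the first $n_0$ observations. Let $\tau=n_0^{-1/2}$. A *draw* is a pair $(g,b)$, where $g$ is a bootstrap replicate of $\sqrt{n_0}(\hat\Delta_0-\Delta)$ from the pilot sample and $b$ is an independent Brownian bridge. Pairs carry the maximum of the two supremum norms.

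**Algorithm 2.1** (Envelope band).

**1)** Generate draws $\xi_j=(g_j,b_j)$ for $j=1,\dots,N$.

**2)** Retain the $\lceil(1-\alpha)N\rceil$ draws with the smallest values of
$$T_j=\sup_{u\in\mathcal U}\frac{\big|(\hat\Delta_0+\tau g_j)^*_{\hat\mu_0}(u-\tau b_j(u))-(\hat\Delta_0)^*_{\hat\mu_0}(u)\big|}{\tau\hat\sigma(u)}.$$

**3)** Let $\hat r$ be $1/N$ plus the conditional $(1-\alpha)$-quantile of the distance from a fresh draw to the set of retained draws.

**4)** With $j$ ranging over the retained draws, report
$$\underline Q(u)=\min_j\,(\hat\Delta-t_ng_j)^*_{\hat\mu}\big(u+t_nb_j(u)-t_n\hat r\big)-t_n\hat r,$$
$$\overline Q(u)=\max_j\,(\hat\Delta-t_ng_j)^*_{\hat\mu}\big(u+t_nb_j(u)+t_n\hat r\big)+t_n\hat r .$$

## 3. Detailed Large Sample Theory

### 3.1. The Limit Law at Every Quantile

**A.1.** $G_n\rightsquigarrow G$ in $\ell^\infty(\mathcal X)$, where $G$ has continuous paths. For any finitely many Borel sets $C_i$, this holds jointly with $H_n(C_i)\rightsquigarrow H(C_i)$, where $H$ is a $\mu$-Brownian bridge.

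As in CFL, $G$ need not be Gaussian or centered. Unlike CFL, we do not require the sublevel sets of $\hat\Delta$ to lie in a Donsker class.

**A.2.** $\mu$ is a finite sum of measures $\mu_j$. Each is a point mass or has the following form. There are a connected open subset $O$ of an affine subspace, and analytic functions $\Delta_j,p_0,\dots,p_r$ on $O$, such that $\mathcal X_j=\{p_1\ge0,\dots,p_r\ge0\}$ is a compact subset of $\mathcal X$. The measure $\mu_j$ has Lebesgue density $w|p_0|1_{\mathcal X_j}$ on the subspace, with $w$ continuous and positive on $\mathcal X_j$. Finally, $\Delta=\Delta_j$ $\mu_j$-almost everywhere.

A.2 places no restriction on the gradient of $\Delta$. It covers Example 1 when, for instance, the continuous covariates have a positive continuous density on a box given the discrete ones.

Fix $u\in(0,1)$ and $\delta=Q(u)$. Lemma A.1 shows that the mass just above and just below the level $\delta$ splits into finitely many *layers* $l=1,\dots,L$, in decreasing order of size. Layer $l$ has an exponent $\gamma_l\in(0,1]$, with $\gamma_L=1$, and two measures $\nu_l^+,\nu_l^-$, which the proof gives explicitly.

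For $g\in C(\mathcal X)$ and $s\in\mathbb R$, let $l(s,g)$ be the largest $l\le L$ such that
$$g>s\text{ on }\operatorname{supp}\nu_j^+\quad\text{and}\quad g<s\text{ on }\operatorname{supp}\nu_j^-\qquad\text{for all }j<l.$$
Define
$$C(s,g)=\{\Delta<\delta\}\cup\{\Delta=\delta,\ g\le s\},\qquad \Psi_l(s,g)=\int(s-g)_+^{\gamma_l}d\nu_l^+-\int(g-s)_+^{\gamma_l}d\nu_l^-,$$
and, with $l=l(s,g)$ and $\infty\cdot0=0$,
$$\Psi(s,g)=\begin{cases}\infty\cdot\operatorname{sign}\big(\mu(C(s,g))-u\big)&\text{if }\mu(C(s,g))\ne u,\\ \infty\cdot\operatorname{sign}\Psi_l(s,g)&\text{if }\mu(C(s,g))=u\text{ and }l<L,\\ \Psi_L(s,g)&\text{if }\mu(C(s,g))=u\text{ and }l=L.\end{cases}$$
Lemma A.2 shows that, off a finite set of $s$, the function $\Psi(\cdot,g)$ is nondecreasing. Where it is finite, $C(s,g)$ equals a single set $C_g$ up to null sets. The set $C_g$ belongs to a finite family that does not depend on $g$. If there is no such set, put $H(C_g)=0$. When $\Delta(X)$ has no atom at $\delta$, we simply have $C_g=\{\Delta<\delta\}$.

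**Theorem 3.1** (Limit law at every quantile). *Under A.1 and A.2, for every $u\in(0,1)$,*
$$Z_n(u)\rightsquigarrow Z(u):=\operatorname{ess\,inf}\{s:\Psi(s,G)+H(C_G)>0\}\quad\text{in }[-\infty,\infty],$$
*jointly over finitely many $u$. The limit is almost surely finite if $|Q(v)-Q(u)|=O(|v-u|)$ as $v\to u$. If $\hat\mu$ is replaced by $\mu$, the convergence holds with $H=0$, provided no $\Psi(\cdot,g)$ vanishes on an interval.*

The condition for finiteness takes the place of CFL's lower bound on the density of $\Delta(X)$.

**Remark 3.1** (Special cases).

(a) At a regular level there is one layer, with $d\nu^\pm=\mu'\|\partial\Delta\|^{-1}d\mathrm{Vol}$, where $\mu'$ is the covariate density. The equation is linear in $s$ and gives CFL's limit.

(b) For $\Delta(x)=x_1^3$ and $\mu$ uniform on $[-1,1]^2$, we get $Z(1/2)=\arg\min_s\int|s-G(0,x_2)|^{4/3}dx_2$.

(c) If $F(\delta-)<u<F(\delta)$, then $Z(u)$ is a quantile of $G$ under $\mu(\cdot\mid\Delta=\delta)$, at index $(u-F(\delta-))/(F(\delta)-F(\delta-))$. ∎

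**Example 2** (cont.). At $u=5/6$, the first layer has exponent $1/2$, with $\nu_1^+=0$ and $\nu_1^-$ a mass at $-1$. The second has $\nu_2^\pm$ equal to a mass $1/54$ at $2$. Hence
$$Z(5/6)=\max\big\{G(-1),\ G(2)-54\,H\{\Delta<2\}\big\}.$$
CFL treat $\mu$ as known and take $n=601$. Their variance formula and table correspond to $G(x)=x^2\xi/2$ with $\xi\sim N(0,1)$, although their text writes $(x/2)^2$ for the factor. The limit is then $a(\xi)$, where $a(z)=\max(z/2,2z)$. It predicts a bias of $0.0244$ and a standard deviation of $0.054$. CFL report $0.0245$ and $0.053$, with no asymptotic counterpart.

The bootstrap root converges unconditionally to $a(\xi+\xi')-a(\xi)$, with $\xi'$ an independent copy of $\xi$. Its mean is $(\sqrt2-1)\mathrm Ea(\xi)\ne\mathrm Ea(\xi)$, so the bootstrap law is inconsistent. Percentile intervals survive in this design because $\xi$ is scalar and $a$ is increasing. ∎

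**Remark 3.2** (Smoothness does not suffice). Let $\mu$ be uniform on two disjoint intervals of equal length centered at $x_1$ and $x_2$. Let
$$\Delta(x_i+z)=\operatorname{sign}(z)\,e^{-\lambda_i(|z|)/|z|},\qquad \lambda_1=2,\quad\lambda_2(z)=2+\sin\log z.$$
This function is $C^\infty$ and increasing on each interval. The solutions $z_i(t)$ of $\Delta(x_i+z)=t$ are slowly varying as $t\downarrow0$, and $z_2/z_1$ oscillates between $1/2$ and $3/2$. For $s\notin\{g(x_1),g(x_2)\}$, the quantity $\mu\{\Delta+tg\le ts\}-1/2$ is proportional to $\sum_i\operatorname{sign}(s-g(x_i))z_i(t)(1+o(1))$. By the proof of Theorem 3.1, $Z_n(1/2)$ converges to $G(x_1)$ along one subsequence and to $G(x_2)$ along another. So in general it has no limit law. ∎

### 3.2. The Exact Range of the FCLT

We now drop A.2. Let $S(y,h)=\{y<\Delta\le y+h\}$. The limits in the next definition are taken as $y\to\delta$ and $h\downarrow0$ jointly. Both parts require $\mu(S(y,h))>0$ eventually.

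**Definition 3.1.** The level $\delta$ is *balanced* if $\mu(\cdot\mid S(y,h))$ converges weakly and
$$\mu(S(y,h))/\mu(S(y-h,h))\to1 .$$
It is *pinned* if there is a point $x_0$ such that, for every neighborhood $V$ of $x_0$ and every $C>0$,
$$\mu\big(\{|\Delta-y|\le Ch\}\setminus V\big)/\mu(S(y,h))\to0.$$

In either case $\mu(\cdot\mid S(y,h))$ has a weak limit. When $\delta=Q(u)$ we call it $\kappa_u$, and write $\kappa_u(g)=\int g\,d\kappa_u$. For example, the level $0$ of $x^3$ on $[-1,1]$ is pinned. The level $0$ of $x_1^3$ on $[-1,1]^2$ is neither pinned nor balanced, although the two models have the same $Q$.

For an open interval $I\subset(0,1)$, consider the following condition.

**C.** $Q$ is continuously differentiable on $I$, and every level in $Q(I)$ is balanced or pinned.

**Theorem 3.2** (Necessary and sufficient condition for the FCLT). *Let $\mu$ be atomless, and let $\mathcal U$ range over compact subsets of $I$.*

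*(a) Under C and A.1,*
$$Z_n(u)\rightsquigarrow Z(u)=\kappa_u(G)-Q'(u)\,H\{\Delta\le Q(u)\}\quad\text{in }\ell^\infty(\mathcal U).$$
*If $\hat\mu$ is replaced by $\mu$, the same holds with $H=0$.*

*(b) Under C, the FCLT also holds for general estimators that satisfy CFL's S.3–S.4 jointly, with their rate $r_n$ and with $(s_\Delta G_\infty,s_\mu H_\infty)$ in place of $(G,H)$. The bootstrap is consistent for this limit whenever it is jointly consistent for $(\hat\Delta,\hat\mu)$.*

*(c) Conversely, suppose the following hold in every $\ell^\infty(\mathcal U)$. When $\hat\Delta=\Delta$, $Z_n$ converges weakly to a centered Gaussian process with continuous paths. When $\hat\mu$ is replaced by $\mu$, $Z_n\rightsquigarrow KG$ for every $\hat\Delta$ satisfying A.1, where $K:C(\mathcal X)\to C(I)$ is a fixed linear map. Then C holds.*

The two hypotheses of (c) are special cases of the conclusion of (a). So C is exactly the condition under which this conclusion holds.

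**Corollary 3.1** (Which critical values are harmless). *Let $\mu$ have a continuous density $\mu'$ on $\mathbb R^d$. Let $\Delta$ be $C^1$ near $\mathcal X$, and $C^3$ near its critical points on the level $\{x\in\mathcal X:\Delta(x)=\delta\}$, where $\delta=Q(u)$.*

*(a) Suppose the Hessian has rank at least three at every critical point on the level. Then $\Delta(X)$ has a continuous density $f$ near $\delta$. If $f(\delta)>0$, then C holds near $u$.*

*(b) Suppose $d\le2$, the level contains critical points, and all of them are nondegenerate with $\mu'>0$. Then C holds near $u$ if and only if $d=2$ and one of them is a saddle. In that case $Z(u)$ is the average of $G$ over the saddles, with weights proportional to $\mu'|\det\partial^2\Delta|^{-1/2}$.*

Part (a) applies in particular when the level has no critical point. It therefore recovers CFL's Theorem 4.1(b), without their condition S.2 on connected branches. At a saddle in (b), the density of $\Delta(X)$ is infinite, and the SPE nevertheless obeys the FCLT.

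### 3.3. Uniformly Valid Inference

Now let the distribution $\mathrm P_n$ of the i.i.d. data change with $n$, and with it $\Delta$ and $\mu$.

**A.3.** $\hat\Delta$ is a symmetric function of the observations. Under $\mathrm P_n$, $(G_n,B_n)\rightsquigarrow(G,B)$, where $G$ has continuous paths and is independent of the Brownian bridge $B$. The pilot bootstrap law converges in probability to the law of $G$ in the bounded Lipschitz metric.

Coverage holds uniformly over any class of distributions in which every sequence has a subsequence satisfying A.3. For example, let $\Delta=\Delta(\cdot;\theta)$, with $\theta$ in a compact set and $\partial_\theta\Delta$ jointly continuous. Suppose that, uniformly over the class, $\hat\theta$ is asymptotically linear and consistently bootstrapped. Suppose its influence function has bounded third moments and mean zero given $X$. The influence function is then uncorrelated with each $1\{R_i\le u\}$, and Lyapunov's theorem gives A.3 along subsequences. This covers correctly specified binary response and linear models, however flat their effects are.

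**Theorem 3.3** (Uniform validity without first-order loss). *Assume A.3.*

*(a) For every $N$,*
$$\liminf_n\mathrm P_n\{\underline Q\le Q\le\overline Q\text{ on }\mathcal U\}\ge1-\alpha .$$

*(b) For every $N$, there are $C_n=O_P(1)$ such that, on $\mathcal U$,*
$$Q(u-t_nC_n)-t_nC_n\le\underline Q(u)\le\overline Q(u)\le Q(u+t_nC_n)+t_nC_n .$$

*(c) Let $\mathrm P_n=\mathrm P$ satisfy the hypotheses of Theorem 3.2(a), with $G$ centered Gaussian and $Z$ not identically zero on $\mathcal U$. Let $\hat\sigma$ converge uniformly in probability to a continuous $\sigma>0$, and let $c$ be the $(1-\alpha)$-quantile of $\sup_{\mathcal U}|Z|/\sigma$. Then, for every $\varepsilon>0$,*
$$\lim_{N\to\infty}\liminf_n\mathrm P\Big\{[\underline Q(u),\overline Q(u)]\subset\hat\Delta^*_{\hat\mu}(u)\pm t_n\big(c\,\sigma(u)+\varepsilon\big)\text{ for all }u\in\mathcal U\Big\}=1.$$

When $\sigma^2$ is the variance function of $Z$, the comparison band in (c) is CFL's band. Part (c) gives no rate in $N$, and many draws may be needed when $G$ is high dimensional. The independence in A.3 can fail under misspecification, a case this theorem does not cover.

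**Remark 3.3** (Subsampling). Subsampling fails by the mechanism of Andrews and Guggenberger (2010). Take $2k+1$ cells with known equal weights and effects $j\theta_n$, $|j|\le k$. Estimate each effect by the mean of $n$ independent normal variables with unit variance. For a subsample size $b\to\infty$ with $b/n\to0$, let $\theta_n=(nb)^{-1/4}$.

The cells separate in the full sample, so $Z_n(1/2)\rightsquigarrow N(0,1)$. They do not separate in subsamples, so subsampling estimates the law of the median of $2k+1$ standard normals. That law concentrates at zero as $k$ grows. The limiting coverage of symmetric or equal-tailed intervals can therefore be arbitrarily small. ∎

## Appendix A. Key Mathematical Results: The Sorting Operator at Singular Levels

**Lemma A.1** (Layers). *Assume A.2 and fix $\delta$. There are scales $m_l(t)=t^{\gamma_l}|\log t|^{q_l}$, $l=1,\dots,L$, with $0<\gamma_l\le1$, $m_{l+1}=o(m_l)$ and $m_L(t)=t$, and Borel measures $\nu_l^\pm$, possibly zero or infinite, with the following property. For either sign, if $\varphi\in C(\mathcal X)$ is negative on $\operatorname{supp}\nu_j^\pm$ for all $j<l$, then*
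$$\lim_{t\downarrow0}\frac{\mu\{0<\pm(\Delta-\delta)\le t\varphi\}}{m_l(t)}=\int\varphi_+^{\gamma_l}\,d\nu_l^\pm<\infty .$$
*Moreover, the support of $\mu$ restricted to $\{\Delta=\delta\}$ has finitely many connected components.*

**Lemma A.2** (Local distribution function). *Assume A.2 and let $\delta=Q(u)$. There is a finite family $\mathcal C$ of sets of measure $u$ with the following property. For each $g\in C(\mathcal X)$ and all $s$ outside a finite set,*
$$\Psi^t(s,g):=\big(\mu\{\Delta+tg\le\delta+ts\}-u\big)/t\ \to\ \Psi(s,g)\qquad(t\downarrow0).$$
*For those $s$ at which the limit is finite, $C(s,g)$ equals one set $C_g\in\mathcal C$ up to null sets.*

Let $D_tg=\big((\Delta+tg)^*_\mu-Q\big)/t$.

**Lemma A.3** (Exact condition for a linear derivative). *Let $\mu$ be atomless and $Q$ continuous on $I$. The following are equivalent.*

*(i) Every level in $Q(I)$ is balanced or pinned.*

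*(ii) There is a linear $K:C(\mathcal X)\to C(I)$ such that $D_tg\to Kg$ locally uniformly on $I$ as $t\downarrow0$, for every $g\in C(\mathcal X)$.*

*In that case $Kg(u)=\kappa_u(g)$, and $Q$ is a homeomorphism of $I$ onto an open interval, with inverse $F$.*

**Lemma A.4** (Joint differentiability). *Let $\mu$ be atomless and assume C. Let $t_n\downarrow0$ be any sequence, let $g_n\to g\in C(\mathcal X)$ uniformly, and let $\mu_n$ be probability measures. Suppose that*
$$\beta_n(y)=(\mu_n-\mu)\{\Delta+t_ng_n\le y\}/t_n$$
*converges uniformly near $Q(\mathcal U)$ to a continuous $\beta$. Then, uniformly on $\mathcal U$,*
$$\big((\Delta+t_ng_n)^*_{\mu_n}(u)-Q(u)\big)/t_n\to\kappa_u(g)-Q'(u)\beta(Q(u)).$$

## Appendix B. Proofs of Section 3

We abbreviate van der Vaart and Wellner (1996) as VW. Write $t=t_n$ and
$$Y_n(g)=\sqrt n\big((\Delta+tg)^*_{\hat\mu}-Q\big),$$
so that $Z_n=Y_n(G_n)$. By (2.1), $Y_n$ is 1-Lipschitz in $g$. By tightness of $G$, for each $\varepsilon>0$ there is a finite subset of $C(\mathcal X)$ that comes within $\varepsilon$ of $G_n$, and of $G$, with probability eventually above $1-\varepsilon$. These two facts reduce the analysis to nonrandom $g$, which is why no Donsker condition is needed.

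**Proof of Theorem 3.1.** Fix $g\in C(\mathcal X)$ and an $s$ that is not exceptional in Lemma A.2. By (2.1),
$$Y_n(g)(u)\le s\iff\Psi^t(s,g)+H_n\{\Delta+tg\le\delta+ts\}\ge0 .$$
The indicator of the last set converges pointwise to that of $C(s,g)$. By Chebyshev's inequality, the second term is $H_n(C(s,g))+o_P(1)$. The sum therefore converges in law to $\Psi(s,g)+H(C_g)$. This limit is infinite or normal with variance $u(1-u)$, so it is almost surely nonzero.

Hence the indicators $1\{Y_n(g)(u)\le s\}$ converge in law, jointly with $G_n$ and over finitely many $(u,s,g)$. Put $\zeta(g)=\operatorname{ess\,inf}\{s:\Psi(s,g)+H(C_g)>0\}$. Since the admissible $s$ are dense,
$$\big(G_n,Y_n(g_1)(u),\dots,Y_n(g_k)(u)\big)\rightsquigarrow\big(G,\zeta(g_1),\dots,\zeta(g_k)\big).$$

The map $\zeta$ is also 1-Lipschitz. Indeed, let $\tilde g\le g+\varepsilon$. Then $\Psi^t(s+\varepsilon,\tilde g)\ge\Psi^t(s,g)$ and $C(s+\varepsilon,\tilde g)\supset C(s,g)$. If both limits are finite, both sets have measure $u$, so $H(C_{\tilde g})=H(C_g)$. In all cases it follows that $\zeta(\tilde g)\le\zeta(g)+\varepsilon$.

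Now replace $G_n$ and $G$ by the first element of a finite net within distance $\varepsilon$, choosing $\varepsilon$ so that the boundaries of the balls are null for $G$. The continuous mapping theorem gives convergence after this replacement. The replacement changes each side by at most $\varepsilon$, outside an event of small probability. Letting $\varepsilon\downarrow0$ gives $Z_n(u)\rightsquigarrow\zeta(G)$, jointly over finitely many $u$.

For finiteness, note that $\Delta^*_{\hat\mu}(u)=Q(R_{(\lceil nu\rceil)})=Q(u)+O_P(t)$ under the stated condition, and apply (2.1). For known $\mu$, the first display with $H_n=0$ shows that $Y_n(g)(u)$ converges to the unique point where $\Psi(\cdot,g)$ changes sign. The rest of the argument is unchanged. ∎

**Proof of Theorem 3.2.** (a) Fix $g\in C(\mathcal X)$ and a compact interval $J\subset Q(I)$ with $Q(\mathcal U)$ in its interior. The process $y\mapsto H_n\{\Delta+tg\le y\}$ has the law of a uniform empirical process evaluated at $\mu\{\Delta+tg\le y\}$. This time change converges uniformly on $J$ to the continuous function $F$. So the process is asymptotically equicontinuous on $J$. By Chebyshev's inequality it differs from $H_n\{\Delta\le y\}$ by $o_P(1)$ at each $y$, and hence uniformly on $J$.

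Lemma A.4 and the extended continuous mapping theorem (VW, Theorem 1.11.1) give
$$\sup_{u\in\mathcal U}\big|Y_n(g)(u)-\kappa_u(g)+Q'(u)B_n(u)\big|\to_P0.\tag{B.1}$$
The left side is 2-Lipschitz in $g$. By the finite net argument, (B.1) remains true when $g$ is replaced by any random sequence that converges weakly to a limit with continuous paths. Taking $G_n$ proves the FCLT. For known $\mu$, use Lemma A.3 in place of Lemma A.4.

(b) In CFL's setting, the perturbations $(\mu_n-\mu)/t_n$ converge uniformly over sublevel sets to an $L^2(\mu)$-continuous limit $H$. Since $F$ is continuous on $J$, the functions $\beta_n$ converge uniformly on $J$ to $y\mapsto H\{\Delta\le y\}$. Thus Lemma A.4 states that $(\Delta,\mu)\mapsto\Delta^*_\mu\in\ell^\infty(\mathcal U)$ is Hadamard differentiable in their sense. Apply the delta method and its bootstrap version (VW, Theorems 3.9.4 and 3.9.11).

(c) Take $\hat\Delta=\Delta$ and $u_n\to u\in I$. Then $Z_n(u_n)=\phi_n(W_n)$, where
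$$\phi_n(w)=\frac{Q(u_n+t_nw)-Q(u_n)}{t_n},\qquad W_n=\sqrt n\,(R_{(\lceil nu_n\rceil)}-u_n)\rightsquigarrow N(0,u(1-u)).$$
By hypothesis, $\phi_n(W_n)\rightsquigarrow N(0,\vartheta(u)^2u(1-u))$ for a continuous $\vartheta\ge0$. Nondecreasing maps send quantiles to quantiles, so $\phi_n(w)\to\vartheta(u)w$. Thus $(Q(v+t_n)-Q(v))/t_n\to\vartheta(v)$ locally uniformly. Summing increments gives $Q(b)-Q(a)=\int_a^b\vartheta$, so $Q$ is $C^1$ on $I$.

Next take $\mu$ known and $\hat\Delta=\Delta+t_ng$. Then $D_{t_n}g\to Kg$ locally uniformly. Since $t_{n+1}/t_n\to1$, (2.1) extends this to all $t\downarrow0$. Lemma A.3 gives C. ∎

**Proof of Corollary 3.1.** For continuous $\varphi$, let $f_\varphi$ be the density of the image of $\varphi\,d\mu$ under $\Delta$. We study it near $\delta$ using a finite partition of unity around the level set. In each $C^1$ chart, the localized measure has a continuous compactly supported density $\rho$. Near a regular point, $\Delta$ is a coordinate, so the contribution to $f_\varphi$ is continuous.

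(a) Near a critical point, the Morse lemma with parameters gives $C^1$ coordinates in which
$$\Delta-\delta=\pm(z_1^2+z_2^2)+r(z_3,\dots,z_d),\qquad r=\pm z_3^2+\tilde r(z_4,\dots,z_d).$$
Here we use that two of three signs agree. Write $z'=(z_3,\dots,z_d)$ and $v=\pm(y-r(z'))$. In polar coordinates, the contribution to $f_\varphi(\delta+y)$ is
$$\tfrac12\iint\rho(\sqrt v\cos\theta,\sqrt v\sin\theta,z')\,1\{v>0\}\,d\theta\,dz' .$$
The level sets of $r$ are null, so this is continuous in $y$ by dominated convergence. If $f_1(\delta)>0$, all nearby levels are balanced, with $\kappa(\varphi)=f_\varphi/f_1$, and $Q'=1/f_1(Q)$ is continuous.

(b) Near a planar saddle, $\Delta-\delta=z_1z_2$ in suitable coordinates. The contribution is
$$\int\rho(z,y/z)\,|z|^{-1}dz=(2\rho(0)+o(1))\log(1/|y|),$$
where $\rho(0)$ is the value of $\varphi\mu'|\det\partial^2\Delta|^{-1/2}$ at the saddle. Planar extrema and regular points contribute bounded terms. Moreover,
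$$\int_y^{y+h}\log(1/|v|)\,dv=h\big[\log(1/\max(|y|,h))+O(1)\big].$$
So a level containing a saddle is balanced, with the stated $\kappa_u$. Nearby levels are regular with positive density, and $Q'\to0$ at $u$. Thus C holds near $u$.

If there is no saddle, let $x_0$ be an extremum on the level. One of the slabs $S(\delta,h)$ and $S(\delta-h,h)$ has mass $O(h^{d/2})$, of which a fraction bounded away from zero lies arbitrarily close to $x_0$. The other gives no mass to a fixed neighborhood of $x_0$. The conditional laws have no common limit, so C fails. ∎

**Proof of Theorem 3.3.** (a) Let $\xi^{(n)}=(G_n,B_n)$ and $\xi=(G,B)$. Suppose $\|\xi^{(n)}-\xi_j\|<\hat r$ for some retained $j$. From $\Delta(X_i)=Q(R_i)$,
$$\hat\mu\{\Delta<Q(u)\}\le u+tB_n(u)\le\hat\mu\{\Delta\le Q(u)\}.$$
Therefore
$$\Delta^*_{\hat\mu}(u+tb_j(u)-t\hat r)\le Q(u)\le\Delta^*_{\hat\mu}(u+tb_j(u)+t\hat r).$$
Since $\|\Delta-(\hat\Delta-tg_j)\|\le t\hat r$, (2.1) shows that the band covers $Q$. It remains to bound the probability of this event.

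Let $\mathcal A$ be the $\sigma$-field generated by the pilot observations and the $N$ draws. For bounded Lipschitz $f$, the variable $f(\xi^{(n)})$ is a symmetric function of the observations, augmented by their tie-breakers. Hoeffding's decomposition gives numbers $v_k\ge0$ with
$$\operatorname{Var}\mathrm E[f(\xi^{(n)})\mid\mathcal A]=\sum_{k\ge1}\binom{n_0}{k}v_k\le\frac{n_0}{n}\sum_{k\ge1}\binom nkv_k=\frac{n_0}{n}\operatorname{Var}f(\xi^{(n)})\to0 .$$
Countably many such $f$ determine weak convergence to $\xi$. By a subsequence argument, the conditional law of $\xi^{(n)}$ converges in probability to the law of $\xi$ in the bounded Lipschitz metric. By A.3, so does the conditional law of a fresh draw.

Let $\operatorname{dist}$ denote distance to the retained set. The function $\min\{1,N(\hat r-\operatorname{dist})_+\}$ is $\mathcal A$-measurable and $N$-Lipschitz. By Step 3 of the algorithm, its conditional mean at a fresh draw is at least $1-\alpha$. So its conditional mean at $\xi^{(n)}$ is at least $1-\alpha-o_P(1)$. As it is at most $1\{\operatorname{dist}<\hat r\}$, (a) follows.

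(b) The quantities $\|G_n\|$, $\|B_n\|$, $\max_j\|\xi_j\|$ and $\hat r$ are $O_P(1)$. Also $\Delta^*_{\hat\mu}(v)=Q(R_{(\lceil nv\rceil)})$, and $|R_{(\lceil nv\rceil)}-v|\le t\|B_n\|+1/n$. Apply (2.1).

(c) Define the continuous seminorm
$$T(g,b)=\sup_{u\in\mathcal U}|\kappa_u(g)-Q'(u)b(u)|/\sigma(u).$$
Apply (B.1), with random $g$, on a compact neighborhood of $\mathcal U$ and at both sample sizes. Since $B_n$ is asymptotically equicontinuous, for fixed $N$ we obtain $T_j=T(\xi_j)+o_P(1)$ and, uniformly in $u$,
$$\sqrt n\max\{\overline Q-\hat\Delta^*_{\hat\mu},\ \hat\Delta^*_{\hat\mu}-\underline Q\}(u)\le\sigma(u)\max_{j\text{ retained}}T(\xi_j)+(1+Q'(u))\,\hat r+o_P(1).\tag{B.2}$$

The support $E$ of the centered Gaussian element $\xi$ is a closed linear space (Bogachev, 1998, Theorem 3.6.1), and $T$ does not vanish on it. Hence the law of $T(\xi)$ charges every open interval of $(0,\infty)$, and $c>0$.

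Fix $\eta>0$. By scaling, the open $\eta$-neighborhood of $E\cap\{T<c\}$ contains $E\cap\{T\le c\}$ and a nonempty relatively open part of $E\cap\{T>c\}$. Its probability therefore exceeds $1-\alpha$. By separability, the same is true of a finite union of open $\eta$-balls with centers $e_i\in E$ satisfying $T(e_i)<c$. Choose $\eta'\in(0,\eta)$ with $T(e_i)<c-2\eta'$ for all $i$.

As $n\to\infty$, the draws converge to $N$ independent copies of $\xi$. With probability tending to one as $n\to\infty$ and then $N\to\infty$, three things happen:

- The retention threshold lies in $(c-\eta',c+\eta')$.
- Each $e_i$ is within $\eta$ of a draw with $T(\xi_j)<c-2\eta'$, which is therefore retained.
- A fresh draw falls in the union of the balls with conditional probability above $1-\alpha$.

On this event $\hat r\le2\eta+1/N$, and every retained draw has $T(\xi_j)\le c+\eta+o_P(1)$. Insert these bounds in (B.2) and take $\eta$ small. ∎

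## Appendix C. Proofs of Appendix A

We use resolution of singularities in the following form (Hironaka, 1964; Bierstone and Milman, 1997, Theorem 1.10). Let $P\not\equiv0$ be analytic on a connected open set $O\subset\mathbb R^e$, and fix a compact subset of $O$. There are an open neighborhood $W$ of that subset, an analytic manifold $M$, and a proper analytic map $\pi:M\to W$ with two properties. First, $\pi$ restricts to a diffeomorphism between open sets with null complements. Second, in coordinates centered at any point of $M$, both $P\circ\pi$ and the Jacobian of $\pi$ are monomials times nonvanishing analytic functions.

**Proof of Lemma A.1.**

*Step 1: normal form.* Point masses either lie on the level or contribute nothing for small $t$. For any other piece $\mu_j$, resolve the product of those functions among $\Delta_j-\delta,p_0,\dots,p_r$ that are not identically zero. By unique factorization, each factor is locally a monomial times a nonvanishing function.

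Cover $\pi^{-1}(\mathcal X_j)$ by finitely many open coordinate cubes whose closures lie in such charts. Take a continuous partition of unity whose members are positive exactly on these cubes. Split each cube into orthants. The factors have constant signs on each open orthant, so it lies inside or outside $\pi^{-1}(\mathcal X_j)$.

It follows that $\mu$ is a finite sum of measures $\pi_*(\rho(y)y^hdy)$ on cubes $[0,1]^e$. Here $h$ is a multi-index, $\pi$ is continuous, and $\rho$ is continuous, and positive on $[0,1)^e$. In each term, almost everywhere,
$$\Delta\circ\pi=\delta\qquad\text{or}\qquad\Delta\circ\pi-\delta=\pm a(y)y^k,$$
with $a$ continuous and positive. Terms of the first kind have connected support, which proves the last claim of the lemma.

*Step 2: the layers.* For a term of the second kind, let $\lambda_i=(h_i+1)/k_i\in(0,\infty]$. Consider nonempty index sets $J$ on which $\lambda_i$ takes a common value $\gamma\le1$. Give $J$ the scale $t^\gamma|\log t|^{|J|-1}$. Let $\nu_J$ be the image under $\pi$ of the measure
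$$c_J\,\rho\,a^{-\gamma}\prod_{i\notin J}y_i^{h_i-\gamma k_i}\,dy_i\quad\text{on the face }\{y_J=0\},\qquad c_J^{-1}=\gamma\,(|J|-1)!\prod_{i\in J}k_i .$$
The support of $\nu_J$ is the image of the whole closed face.

Let $m_1,\dots,m_L$ list these scales in decreasing order, adding the scale $t$ if it is absent. Let $\nu_l^\pm$ be the sum of the $\nu_J$ with scale $m_l$, over all terms of sign $\pm$.

*Step 3: convergence.* Fix a term and write $\phi=\varphi\circ\pi$, $\gamma=\gamma_l$ and $q=q_l$. By hypothesis, the compact set $\{\phi\ge0\}$ meets no face of larger scale than $m_l$. For $y^0$ in this set, let $J=\{i:y_i^0=0,\ \lambda_i=\gamma\}$. Then $|J|\le q+1$, and $\lambda_i>\gamma$ for every other vanishing coordinate of $y^0$.

By a partition of unity, it suffices to treat
$$V_t=\int\chi\rho\,y^h\,1\{ay^k\le t\phi\}\,dy,$$
where $\chi$ is continuous and supported so close to $y^0$ that the nonvanishing coordinates stay bounded below. On this support, $\prod_{i\notin J}y_i^{h_i-\gamma k_i}$ is integrable.

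If $J$ is empty, then $t^{-\gamma}V_t\le C\int\chi\,y^{h-\gamma k}1\{y^k\le Ct\}dy\to0$.

Otherwise, the substitution $v_i=y_i^{k_i}$ gives
$$\int_{[0,1]^J}1\{y_J^{k_J}\le z\}\,y_J^{h_J}dy_J=\gamma c_J\int_0^{z\wedge1}v^{\gamma-1}|\log v|^{|J|-1}dv.\tag{C.1}$$
This is asymptotic to $c_Jz^\gamma|\log z|^{|J|-1}$ as $z\downarrow0$. For small $t$ and all $z\ge t$, it is at most $Cz^\gamma|\log t|^{|J|-1}$. The part of (C.1) where some $y_i>\eta$ is of smaller order as $z\downarrow0$: it loses a logarithm if $|J|\ge2$, and vanishes if $|J|=1$. So the mass concentrates at $y_J=0$.

Integrate $V_t$ first over $y_J$, with the other coordinates fixed and positive. By continuity of $\chi,\rho,a,\phi$, the inner integral divided by $t^\gamma|\log t|^{|J|-1}$ converges to
$$c_J\,\chi\rho\,a^{-\gamma}\phi_+^\gamma\prod_{i\notin J}y_i^{h_i-\gamma k_i}\quad\text{evaluated at }y_J=0 .$$
The upper bound for (C.1), taken at $z=Ct/\prod_{i\notin J}y_i^{k_i}$, justifies dominated convergence in the other coordinates.

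If $|J|\le q$, then $V_t=o(m_l)$, and no face of scale $m_l$ meets the support of $\chi$. If $|J|=q+1$, then $\{y_J=0\}$ is the only such face, and $V_t/m_l$ converges to its contribution. Summing proves the lemma. ∎

**Proof of Lemma A.2.** We have the identity
$$\mu\{\Delta+tg\le\delta+ts\}=\mu(C(s,g))+\mu\{0<\Delta-\delta\le t(s-g)\}-\mu\{0<\delta-\Delta<t(g-s)\}.$$
The last two terms tend to zero, which settles the case $\mu(C(s,g))\ne u$. By Lemma A.1, their difference is $m_l(t)(\Psi_l(s,g)+o(1))$ with $l=l(s,g)$. The strict inequality makes no difference, as one sees by replacing $t$ with $(1-\varepsilon)t$. This settles the case $l=L$.

For $l<L$, we must show that $\Psi_l(s,g)\ne0$ with finitely many exceptions. Exclude the extreme values of $g$ on the supports of the $\nu_j^\pm$. By maximality of $l$, one of the two integrals in $\Psi_l(s,g)$ is then positive. The first integral is nondecreasing in $s$ and the second is nonincreasing, and each is strictly monotone where it is positive. So $\Psi_l$ has at most one zero among such $s$.

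Finally, the set of $s$ with $\mu(C(s,g))=u$ is an interval, and we exclude its endpoints. Let $A$ be the support of $\mu$ restricted to $\{\Delta=\delta\}$. On $A$, the continuous function $g$ takes no value in the interior of the interval. So for interior $s$, the set $A\cap\{g\le s\}$ is a union of components of $A$ that does not depend on $s$. There are finitely many such unions by Lemma A.1, and they define $\mathcal C$. ∎

**Proof of Lemma A.3.** For continuous $\varphi$, put
$$M_t(y,\varphi)=\mu\{y<\Delta\le y+t\varphi\}-\mu\{y+t\varphi<\Delta\le y\}.$$
If $y=Q(v)$ and $F(y)=v$, then (2.1) gives
$$D_tg(v)\le s\iff M_t(y,s-g)\ge0.\tag{C.2}$$
With $\delta=Q(u)$ fixed, "eventually" will mean for $y$ near $\delta$ and small $t$ or $h$.

*(i) implies (ii).* A balanced level is not an atom of $\Delta(X)$, as one sees by taking $y=\delta$. A pinned level is not an atom either, because $\mu$ is atomless. So $Q$ is strictly increasing on $I$, with inverse $F$. By (C.2), it suffices to show that $M_t(y,\varphi)$ eventually has the sign of $\kappa_u(\varphi)$, whenever $\kappa_u(\varphi)\neq0$. Indeed, this gives $D_tg(v)\to\kappa_u(g)$ as $(v,t)\to(u,0)$, which implies locally uniform convergence to a continuous limit.

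Let $\delta$ be balanced, and fix integers $k\ge1$ and $j$. The slab $S(y+jt/k,t/k)$ has mass asymptotic to $\mu(S(y,t))/k$, and its conditional law tends to $\kappa_u$. For $j\ge0$, the indicator of $\{\Delta\le y+t\varphi\}$ on this slab lies between $1\{\varphi>(j+1)/k\}$ and $1\{\varphi\ge j/k\}$. Apply the portmanteau theorem, sum over $j$, and let $k\to\infty$. The first term of $M_t$, divided by $\mu(S(y,t))$, tends to $\kappa_u(\varphi_+)$. Likewise the second tends to $\kappa_u(\varphi_-)$. So $M_t/\mu(S(y,t))\to\kappa_u(\varphi)$.

Let $\delta$ be pinned at $x_0$, and suppose $\varphi(x_0)=2\eta>0$. With $V=\{\varphi>\eta\}$,
$$M_t(y,\varphi)\ge\mu(S(y,\eta t))-2\mu\big(\{|\Delta-y|\le\|\varphi\|t\}\setminus V\big),$$
which is eventually positive. The case $\varphi(x_0)<0$ is symmetric, using $S(y-\eta t,\eta t)$.

*(ii) implies (i).* The map $K$ is positive and $K1=1$. By the Riesz theorem, $Kg(v)=\kappa_v(g)$ for a weakly continuous family of probability measures $\kappa_v$.

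*Step 1: there are no atoms.* Suppose $\Delta(X)$ has an atom at $\delta\in Q(I)$. Choose $v\in I$ with $F(\delta-)<v<F(\delta)$. Since $\mu\{\Delta+tg\le\delta+ts\}\to\mu(C(s,g))$, the number $Kg(v)$ is a $p$-quantile of $g$ under $\mu(\cdot\mid\Delta=\delta)$, for a fixed $p\in(0,1)$.

This measure is atomless. So there is a finite continuous partition of unity $g_i$ such that each $\{g_i>0\}$ has conditional mass below $1-p$. Then $Kg_i(v)=0$ for all $i$, which contradicts $K1=1$. Hence $Q$ is a homeomorphism on $I$, with inverse $F$.

*Step 2: $\kappa_v$ is the conditional law.* Recall that
$$\int_0^bf^*_\mu=\min\Big\{\int f\psi\,d\mu:0\le\psi\le1,\ \int\psi\,d\mu=b\Big\}.$$
For $b\in I$, the minimizer for $f=\Delta$ is $\psi_0=1\{\Delta\le Q(b)\}$. A minimizer $\psi_t$ for $\Delta+tg$ agrees with it outside $\{|\Delta-Q(b)|\le2t\|g\|\}$. Using each as a competitor in the other problem gives
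$$\int g\psi_t\,d\mu\le\int_0^bD_tg\le\int g\psi_0\,d\mu .$$
Let $t\downarrow0$ and take differences. For $a<b$ in $I$,
$$\int_a^b\kappa_v(g)\,dv=\int g\,1\{Q(a)<\Delta\le Q(b)\}\,d\mu .$$
So $\kappa_v$ is the law of $X$ given $\Delta(X)=Q(v)$. In particular, $\mu(\cdot\mid S(y,h))\to\kappa:=\kappa_u$. Also, (ii) and (C.2) give the following sign rule: eventually,
$$M_t(y,\varphi)\ge0\ \text{ if }\kappa(\varphi)>0,\qquad M_t(y,\varphi)<0\ \text{ if }\kappa(\varphi)<0.\tag{C.3}$$

*Step 3: if $\kappa$ is a point mass at $x_0$, then $\delta$ is pinned.* Fix a neighborhood $V$ of $x_0$, a constant $C$ and an integer $k$. Let $C'=(C+1)k$. Choose a continuous $\varphi\le1$ with $\varphi(x_0)=1$ and $\varphi=-C'$ outside $V$. Apply (C.3) to $\varphi$ at $y'$, and to $-\varphi$ at $y'+t$. Eventually,
$$\mu(S(y'-C't,C't)\setminus V)\le\mu(S(y',t)),\qquad\mu(S(y'+t,C't)\setminus V)\le\mu(S(y',t)).$$
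Take $t=h/k$ and $y'=y+jt$ with $0\le j<k$. The three slabs above together cover $\{|\Delta-y|\le Ch\}$. Summing over $j$ gives
$$k\,\mu(\{|\Delta-y|\le Ch\}\setminus V)\le3\mu(S(y,h)).$$
Since $k$ is arbitrary, $\delta$ is pinned.

*Step 4: otherwise, adjacent slabs have comparable mass.* The support of $\kappa$ has two points. So there is a continuous $\psi$ with $0\le\psi\le1$ and $\kappa(\psi)\le1/2$ that equals one on an open set $O$ with $\kappa(O)>0$. Apply (C.3) to $5\psi-3$. Eventually,
$$\mu(O\cap S(y,2t))\le\mu(S(y-3t,3t)).$$
By Step 2, it follows that $\mu(S(y,2t))\le C\mu(S(y-3t,3t))$ for a constant $C$. A second application gives $\mu(S(y+2t,4t/3))\le C\mu(S(y,2t))$. Together these yield $\mu(S(y,h))\le(C+C^2)\mu(S(y-h,h))$. The function $3-5\psi$ gives the reverse comparison.

*Step 5: the ratio tends to one.* Let $y_n\to\delta$ and $h_n\downarrow0$. Let $\Pi_n$ be the image of $\mu/\mu(S(y_n,h_n))$ under $x\mapsto(x,(\Delta(x)-y_n)/h_n)$, and let $\lambda_n$ be its second marginal. By Step 4, the $\lambda_n$ are uniformly bounded on compact sets. So a subsequence converges vaguely to some $\lambda$. By Step 2, $\Pi_n\to\kappa\otimes\lambda$ vaguely along it.

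Let $\chi\ge0$ be smooth with compact support, and put $\Gamma(w)=\int_w^\infty\chi$. Then
$$\int\chi(r)\,\frac{M_{h_n}(y_n+h_nr,\varphi)}{\mu(S(y_n,h_n))}\,dr=\int\big[\Gamma(w-\varphi(x))-\Gamma(w)\big]\,d\Pi_n(x,w).$$
The integrand on the right is continuous with compact support. By (C.3), the limit is nonnegative if $\kappa(\varphi)>0$ and nonpositive if $\kappa(\varphi)<0$. By continuity in $\varphi$, it vanishes if $\kappa(\varphi)=0$.

Choose $g$ with $\kappa(g)=0$ and $\kappa(g^2)>0$, and take $\varphi=\theta g$. Differentiating the limit twice at $\theta=0$ gives $\int\chi'\,d\lambda=0$. This holds for all such $\chi$, so $\lambda$ is a multiple of Lebesgue measure. Since $\lambda_n(0,1]=1$, the multiple is one. Hence $\lambda_n(-1,0]\to1$ along the subsequence. Every sequence $(y_n,h_n)$ has such a subsequence, so $\delta$ is balanced. ∎

**Proof of Lemma A.4.** Let $u_n\to u$ in $\mathcal U$ and fix $s$. Put $y_n=Q(u_n)+t_ns$ and $v_n=u_n-t_n\beta_n(y_n)$. By (2.1),
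$$(\Delta+t_ng_n)^*_{\mu_n}(u_n)\le y_n\iff\mu\{\Delta+t_ng_n\le y_n\}\ge v_n\iff D_{t_n}g_n(v_n)+\frac{Q(v_n)-Q(u_n)}{t_n}\le s .$$
By Lemma A.3, (2.1) and continuity of $Q'$, the left side of the last inequality tends to $\kappa_u(g)-Q'(u)\beta(Q(u))$. Since $s$ is arbitrary, the difference quotient at $u_n$ has the same limit. The limit is continuous in $u$ and $\mathcal U$ is compact, so the convergence is uniform. ∎
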